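\documentclass[11pt]{amsart}
\usepackage{amssymb, hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathcal P}
\newcommand{\UU}{\mathcal U}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\epsilon}
\newcommand{\oE}{\overline E}
\newcommand{\uE}{\underline E}

\begin{document}

\title[Risk-sharing games with wealth effects]{Only exponential and logarithmic utilities guarantee pure equilibrium in risk-sharing games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Nash equilibrium, risk sharing, wealth effects, reporting of beliefs, limited liability}

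\begin{abstract}
In the risk-sharing game of Anthropelos and Kardaras, agents report beliefs and trade at an Arrow-Debreu equilibrium of the reported economy. A pure Nash equilibrium is known to exist under exponential utility. We determine how far this extends among smooth, strictly concave utility functions satisfying the Inada conditions. A class of such functions, closed under rescaling, guarantees equilibrium in every finite-state economy if and only if its members are all exponential or all logarithmic. For any other class there is an open set of many-agent economies with no pure equilibrium, however one selects among Arrow-Debreu equilibria. For logarithmic agents, existence holds on general probability spaces under an integrability condition. We also prove existence and uniqueness for two agents whose risk tolerances have slope at most one in absolute value, again under an integrability condition, and identify the bound on bilateral liabilities for arbitrary utilities.
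\end{abstract}

\maketitle

\section*{Introduction}

The competitive theory of risk sharing, which goes back to \cite{Bor62}, needs little from preferences beyond risk aversion. The theory of thin markets, where agents take their effect on prices into account, has largely been built on exponential or mean-variance preferences; see \cite{Kyl89}, \cite{Ant17}, \cite{AKV20} and \cite{AK24}. Such agents have the same appetite for risk at every level of wealth. This is a serious restriction for insurers and banks, whose capacity to bear risk depends on their capital.

Anthropelos and Kardaras \cite{AK17} proposed a model of thin markets in which the securities themselves are endogenous. Agents agree to use the Arrow-Debreu sharing rule, and each chooses which beliefs to submit to it. Under exponential utility, they proved that a Nash equilibrium exists for any number of agents, that it is unique for two, and that the traded securities have limited liability. Sonntag \cite{Son26} recently showed that uniqueness extends to three agents and can fail for four or more, again under exponential utility.

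The game makes sense for any utility functions, and it is suggested in \cite{AK17} that part of the qualitative analysis might be possible without the exponential form. This paper asks for which utility functions the game can be relied on to have an equilibrium, and what becomes of limited liability when there are wealth effects.

\subsection*{Main contributions}
We consider three times continuously differentiable utility functions with negative second derivative, defined on the real line or the positive half-line and satisfying the Inada conditions. All equilibria are in pure strategies.

The main result, Theorem \ref{thm:main}, is a classification. A class of utility functions that is closed under changes of the agents' size guarantees a Nash equilibrium in every finite-state economy exactly when its members are \emph{all exponential} or \emph{all logarithmic}. Existence can fail for every other power utility, for every perturbation of the exponential that is not itself exponential, and in markets that mix exponential and logarithmic agents. It fails on an open set of endowments and beliefs, and for every rule that selects among Arrow-Debreu equilibria.

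The logarithmic case is thus the only one with wealth effects in which existence is assured. We construct an equilibrium there for any number of agents, on any probability space and for all positive endowments satisfying an integrability condition (Theorem \ref{thm:log}). As in the exponential case, it is described by finitely many constants.

Two further results give natural markets that escape the negative part of the classification. With two agents, there is a unique Nash equilibrium if the slopes of the risk tolerances lie in $[-1,1]$ and an integrability condition holds (Theorem \ref{thm:two}). With finitely many states and any number of agents, an equilibrium exists if endowments are proportional and each agent has constant relative risk aversion at least one (Theorem \ref{thm:shares}).

For two agents and arbitrary utilities, limited liability takes the following form: \emph{in every state, an agent receives less than the agent's own risk tolerance at the final position} (Proposition \ref{prop:cap}). An agent with constant relative risk aversion $\gamma>1$ therefore ends up with less than $\gamma/(\gamma-1)$ times the endowment. The cover available to such an agent shrinks to zero as the loss becomes total.

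\subsection*{Discussion}
The game is defined in Section \ref{sec:model}, and the results above are stated in Section \ref{sec:nash}. Section \ref{sec:dealer} explains non-existence. It uses a regime introduced for two agents in \cite{AK17}, where one agent, whom we call the dealer, is extremely risk tolerant. To leading order the dealer sets prices as a monopolist, and the other agents report the truth. For exponential counterparties the dealer's profit is concave in prices, and for logarithmic ones it is concave in the logarithms of prices. In every other case we construct counterparties for whom it has two separate peaks. The choice between the peaks is then decided by the small misreports of the counterparties. Wealth effects can make these misreports favour whichever peak was not chosen.

That non-concave profits can destroy equilibrium is an idea of Roberts and Sonnenschein \cite{RS77}, whose examples use freely chosen preferences. Here the utility function is prescribed, and may be arbitrarily close to one for which equilibrium always exists. The counterexamples use heterogeneous beliefs and many agents; we do not determine how many are needed.

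When agents may misreport their entire preferences, the Walrasian mechanism has a very large set of equilibria \cite{OS82}. Reporting only beliefs is much more restrictive. It is equivalent to choosing trade taxes in Johnson's model of tariff retaliation \cite{Joh53}, so our results also apply there (Remark \ref{rem:tariff}). In that literature, the Cobb-Douglas model with two countries and two goods is solved in \cite{KR88}, and existence with two goods is studied in \cite{Won04} and \cite{CM19}. Our treatment of two agents uses the primal approach of \cite{LS83}, which was applied to two-country manipulation of the terms of trade in \cite{CLW14}. The first-order condition in Proposition \ref{prop:cap} is a version of the optimal tariff formula, and the bound on liabilities corresponds to the rule that a monopolist operates where demand is elastic. With proportional endowments the game is a Fisher market game, for which pure equilibria were obtained in \cite{BCD14} for linear, Leontief and Cobb-Douglas buyers.

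All proofs are collected in Appendix \ref{sec:proofs}.

\section{The Risk-Sharing Game}\label{sec:model}

\subsection{Notation}
Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with expectation $\E$. Probabilities equivalent to $\mathbb P$ are identified with their densities, and $\PP$ denotes the set of these. Relations between random variables hold almost surely, and $f\propto g$ means that $f/g$ is a positive constant. When $\Omega$ is finite, all states have positive probability. We then regard $\PP$ as the open simplex of probability vectors and write $q\cdot x$ for the expectation of $x$ under $q$. Other operations on vectors act coordinatewise.

\subsection{Agents and preferences}
A \emph{utility function} is a $C^3$ function $u$ on $\D=\Real$ or $\D=(0,\infty)$ such that $u''<0$ and $u'$ maps $\D$ onto $(0,\infty)$. Its \emph{risk tolerance} is $T:=-u'/u''$. It is \emph{exponential} if $T$ is constant, which forces $\D=\Real$. It is a \emph{power utility} with relative risk aversion $\gamma>0$ if $\D=(0,\infty)$ and $T(x)=x/\gamma$, and it is \emph{logarithmic} if moreover $\gamma=1$.

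An \emph{economy} is a finite family $(u_i,E_i,P_i)_{i\in I}$ of at least two agents. Agent $i$ has a utility function $u_i$ with domain $\D_i$ and risk tolerance $T_i$, a $\D_i$-valued random endowment $E_i$, and beliefs $P_i\in\PP$. A security $C_i$ brings the agent to the position $X_i:=E_i+C_i$. A position $X_i'$ \emph{improves} on $X_i$ if $\E[P_i(u_i(X_i')-u_i(X_i))]$ is well defined and strictly positive.

A class $\UU$ of utility functions is \emph{scale invariant} if $u(\cdot/\delta)\in\UU$ whenever $u\in\UU$ and $\delta>0$. This allows agents to differ in size. The class used in \cite{AK17} is the one generated by $u(x)=-\e^{-x}$.

\subsection{The sharing rule}
Each agent reports some $R_i\in\PP$, and the market treats the reports as true.

\begin{defn}
An \emph{outcome} of the reports $(R_i)_{i\in I}$ is a pair $(q,(C_i)_{i\in I})$ with $q\in\PP$ and $\sum_iC_i=0$, such that for all $i$ the position $X_i$ is $\D_i$-valued, $qC_i$ is integrable, and
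\begin{equation}\label{eq:outcome}
\E[qC_i]=0,\qquad R_i\,u_i'(X_i)\propto q.
\end{equation}
\end{defn}

These are the conditions for an Arrow-Debreu equilibrium of the reported economy, with valuation measure $q$. An outcome determines the reports through $R_i\propto q/u_i'(X_i)$. On a finite state space every profile of reports has an outcome (Lemma \ref{lem:demand}), but with wealth effects it may have several.

\subsection{Nash equilibrium}
A \emph{deviation} of agent $i$ replaces $R_i$ by an element of $\PP$ and leaves the other reports unchanged.

\begin{defn}
An outcome is a \emph{Nash equilibrium} if no agent has a deviation with some outcome that improves the agent's position. It is a \emph{weak equilibrium} if no agent has a deviation that has outcomes, all of which improve the agent's position.
\end{defn}

Every Nash equilibrium is a weak equilibrium. So is every pure equilibrium of the game obtained by fixing a selection of outcomes. We prove existence in the stronger sense and non-existence in the weaker one. For exponential agents outcomes are unique, and both notions reduce to that of \cite{AK17} once endowments are absorbed into beliefs and reports.

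\section{Nash Equilibrium under Wealth Effects}\label{sec:nash}

\subsection{The classification}

\begin{thm}\label{thm:main}
For a non-empty scale invariant class $\UU$ of utility functions, the following are equivalent.
\begin{enumerate}
\item[(a)] Either all members of $\UU$ are exponential, or all are logarithmic.
\item[(b)] Every economy on a finite state space with utility functions in $\UU$ has a Nash equilibrium.
\item[(c)] For every finite $\Omega$, finite $I$ and $(u_i)_{i\in I}\in\UU^I$, the data $(E_i,P_i)_{i\in I}$ for which a weak equilibrium exists are dense in $\prod_{i}(\D_i^\Omega\times\PP)$.
\end{enumerate}
\end{thm}

For exponential agents, (b) follows from the theorem of Anthropelos and Kardaras that a Nash equilibrium exists for any number of agents, any risk tolerances and any equivalent beliefs \cite[Theorem 4.7]{AK17}. For logarithmic agents it follows from Theorem \ref{thm:log}. Clearly (b) implies (c). That (c) implies (a) is the combination of Propositions \ref{prop:criterion} and \ref{prop:construction}.

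\subsection{Logarithmic agents}
Write $\oE:=\sum_iE_i$ for the aggregate endowment.

\begin{thm}\label{thm:log}
Suppose that all agents are logarithmic, and that $\E[P_i(1+\oE)/E_j]<\infty$ for all $i,j\in I$. Then there exist $q\in\PP$ with $\E[q\oE]<\infty$, positive positions with $\sum_iX_i=\oE$, and positive constants $(a_{ij})_{i\ne j}$ such that, for all $i$ and $j\neq i$,
\begin{gather}
P_i\,\frac{\oE-X_i}{X_i}=q\sum_{l\ne i}a_{il}E_l,\label{eq:log1}\\
\E[qX_i]=\E[qE_i],\qquad a_{ij}\,\E[qE_j]=\E\left[P_i\frac{X_j}{X_i}\right].\label{eq:log2}
\end{gather}
For any such collection, $(q,(X_i-E_i)_{i\in I})$ is a Nash equilibrium. In fact, every position $X_i'$ that agent $i$ can reach by a deviation satisfies $\E[P_iX_i'/X_i]\le1$.
\end{thm}

Given the constants $a_{ij}$, equation \eqref{eq:log1} and market clearing determine $q$ and the positions state by state, so \eqref{eq:log2} is a finite system of equations. There is one constant for each ordered pair of agents, because a change of prices redistributes wealth among an agent's counterparties. The number $a_{ij}$ is the marginal cost to agent $i$ of making agent $j$ richer.

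\subsection{Two agents and limited liability}
Let $I=\{0,1\}$, and for a pair of securities set $Y_i:=1-C_i/T_i(X_i)$.

\begin{prop}\label{prop:cap}
In any Nash equilibrium of any two-agent economy,
\begin{equation}\label{eq:cap}
C_i<T_i(X_i),\qquad i=0,1,
\end{equation}
and there is a constant $\kappa>0$ such that
\begin{equation}\label{eq:two}
\kappa P_0u_0'(X_0)Y_0=P_1u_1'(X_1)Y_1,\qquad
q\propto\sqrt{\frac{P_0P_1\,u_0'(X_0)\,u_1'(X_1)}{Y_0Y_1}}.
\end{equation}
\end{prop}

\begin{thm}\label{thm:two}
Suppose that $I=\{0,1\}$ and that, whenever $\{i,j\}=I$, we have $|T_i'|\le1$ and
\begin{equation}\label{eq:integr}
\E\left[P_i\,u_i'(E_i)\left(1+T_i(E_i)+\frac1{u_j'(E_j)}\right)\right]<\infty.
\end{equation}
Then there is exactly one Nash equilibrium. It is given by \eqref{eq:cap} and \eqref{eq:two}, for the unique $\kappa$ such that $\E[qC_0]=0$.
\end{thm}

The condition $|T'|\le1$ says that $u'$ and $1/u'$ are both convex. It holds for exponential utility and for power utility with $\gamma\ge1$. Condition \eqref{eq:integr} holds for all beliefs if the endowments take values in compact subsets of the domains.

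\begin{exa}
For exponential agents, \eqref{eq:cap} is the constant bound found in \cite{AK17}. If agent $i$ has power utility with $\gamma>1$, it reads
\[
C_i<\frac{E_i}{\gamma-1}.
\]
With $\gamma=3$, the indemnity is less than half of what the agent has left after the loss. This is so whatever the size, preferences and beliefs of the counterparty.

For a logarithmic agent, \eqref{eq:cap} is no restriction. If both agents are logarithmic, \eqref{eq:two} gives
\[
\frac{X_0}{X_1}\propto\sqrt{\frac{P_0}{P_1}\,\frac{E_0}{E_1}}.
\]
Up to a constant, the ratio of positions is the geometric mean of its values in Arrow-Debreu equilibrium and in autarky.
\end{exa}

\subsection{Proportional endowments}
The next result covers agents who hold shares of one aggregate risk, and who trade because their beliefs or risk aversions differ.

\begin{thm}\label{thm:shares}
Suppose that $\Omega$ is finite, that each agent $i$ has power utility with relative risk aversion $\gamma_i\ge1$, and that $E_i=w_i\oE$ for constants $w_i>0$. Then every profile of reports has a unique outcome, and a Nash equilibrium exists.
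\end{thm}

\begin{rem}\label{rem:tariff}
Let $\Omega$ be a finite set of goods, and let agent $i$ be a country with utility $P_i\cdot u_i(X_i)$. Suppose that it chooses a strictly positive vector $\tau_i$ of trade tax factors, so that domestic prices are $\tau_iq$, and rebates the revenue as a lump sum. Then $P_iu_i'(X_i)\propto\tau_iq$ and $q\cdot C_i=0$, which is \eqref{eq:outcome} with $R_i\propto P_i/\tau_i$. By Theorem \ref{thm:main}, Cobb-Douglas exchange economies with positive endowments and expenditure shares always have a pure equilibrium in finite trade taxes, for any numbers of countries and goods. For every other common constant elasticity of substitution in $(0,\infty)$, there are numbers of countries and goods for which an open set of economies has none.
\end{rem}

\section{One Extremely Risk Tolerant Agent}\label{sec:dealer}

In this section $\Omega$ is finite.

\subsection{A dealer and its clients}
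A \emph{type} is a triple $\theta=(u,E,P)$. Its \emph{demand} $x_\theta(q)$ maximises $P\cdot u(x)$ subject to $q\cdot x=q\cdot E$, and $z_\theta:=x_\theta-E$ is its excess demand. The agent of type $\theta$ and \emph{size} $\delta$ is $(u(\cdot/\delta),\delta E,P)$, whose demand is $\delta x_\theta$.

Consider a \emph{dealer} of type $(u_0,E_0,P_0)$ and size $1/\eps$, together with finitely many \emph{clients} $\theta_j=(u_j,E_j,P_j)$, $j\in J$. Set
\[
p:=P_0u_0'(E_0),\qquad t:=T_0(E_0).
\]
By the choice of $E_0$ and $P_0$, the vector $t$ can take any values in the range of $T_0$, while $p$ can be any positive vector up to a multiple. The multiple will play no role. For a type $\theta$, writing $x=x_\theta(q)$, define
\begin{gather*}
\pi_\theta(q):=-p\cdot z_\theta(q),\qquad
v_\theta(q):=T(x)\left(p-\frac{p\cdot T(x)}{q\cdot T(x)}\,q\right),\\
\Gamma_\theta(q,q'):=\frac{x_\theta(q)-x_\theta(q')}{t}\cdot\big(v_\theta(q)-v_\theta(q')\big).
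\end{gather*}
These are unchanged if a price vector is multiplied by a positive constant. We abbreviate the subscript $\theta_j$ to $j$.

Let $d$ list the endowments and beliefs of all the types. The dealer's gain from serving truthful clients at prices $q$ is
\[
\Phi(\eps,d,q):=\frac1\eps\,P_0\cdot\Big(u_0\Big(E_0-\eps\sum_{j\in J}z_j(q)\Big)-u_0(E_0)\Big).
\]
This extends to a $C^1$ function at $\eps=0$, where it equals the \emph{profit} $\Pi(q):=\sum_j\pi_j(q)$. The clients' misreports add a correction of order $\eps$, which the next result identifies.

\begin{prop}\label{prop:expansion}
Fix the utility functions of the types. Let $\eps_k\downarrow0$ and $d_k\to d$, and let $q_k$ be the price in a weak equilibrium of the economy $(\eps_k,d_k)$. Then $(q_k)$ is relatively compact in $\PP$. If $q_k\to q$, then $q$ maximises $\Pi$, and for every sequence $q_k'\to q'\in\PP$,
\begin{equation}\label{eq:expansion}
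\Phi(\eps_k,d_k,q_k)-\Phi(\eps_k,d_k,q_k')\ge
\eps_k\sum_{j\in J}\frac{z_j(q)}t\cdot\big(v_j(q')-v_j(q)\big)+o(\eps_k).
\end{equation}
Here $\Pi$, $t$, $z_j$ and $v_j$ are computed from $d$.
\end{prop}

\subsection{Failure of existence}
Suppose that the dealer's best price must jump as the clients' endowments vary. Applying \eqref{eq:expansion} on both sides of the jump shows that equilibrium can follow it only if $\sum_j\Gamma_j\ge0$ across the jump. This leads to a criterion for non-existence.

\begin{prop}\label{prop:criterion}
Let $\UU$ be scale invariant. Consider a dealer type, finitely many clients whose endowments depend continuously on $w\in[w_1,w_2]$, and one further type $\sigma$, all with utility functions in $\UU$. Let $\Pi_w$ be the profit from the clients, not counting $\sigma$. Suppose that there are disjoint compact sets $V_1,V_2\subset\PP$ such that:
\begin{enumerate}
\item[(H1)] for each $w$, all maximisers of $\Pi_w$ lie in the interior of $V_1\cup V_2$, and for $a=1,2$ those of $\Pi_{w_a}$ lie in $V_a$;
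\item[(H2)] $\Gamma_\sigma<0$ on $V_1\times V_2$.
\end{enumerate}
Then statement \textup{(c)} of Theorem \ref{thm:main} fails.
\end{prop}

\begin{prop}\label{prop:construction}
The hypotheses of Proposition \ref{prop:criterion} can be met if the scale invariant class $\UU$ contains any one of the following:
\begin{enumerate}
\item[(i)] a utility function on $\Real$ that is not exponential;
\item[(ii)] a utility function on $(0,\infty)$ that is not logarithmic;
\item[(iii)] both an exponential and a logarithmic utility function.
\end{enumerate}
In case \textup{(i)}, two states suffice.
\end{prop}

If statement (a) of Theorem \ref{thm:main} fails, one of these three cases occurs.

\appendix

\section{Proofs}\label{sec:proofs}

Throughout, $B$ denotes a finite positive constant whose value may change from line to line.

\subsection{Proof of Theorem \ref{thm:log}}

\subsubsection{Solutions are equilibria}
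Let a collection as in the statement be given. It is an outcome of the reports $R_j\propto qX_j$. Let $q'$ and $(X_j')$ come from an outcome of a deviation of agent $i$, and put $\xi:=q'/q$. For $j\ne i$ we have $q'X_j'\propto R_j\propto qX_j$, so the budget conditions give
\[
X_j'=\frac{X_j}{\xi}\,\frac{\E[q'E_j]}{\E[qE_j]},\qquad \E[q'E_j]<\infty.
\]
Set $m_j:=\E[P_iX_j/X_i]$, and define the probability densities
\[
\mu_j:=\frac{P_iX_j}{m_jX_i},\qquad \nu_j:=\frac{qE_j}{\E[qE_j]},\qquad j\ne i.
\]
By \eqref{eq:log1} and \eqref{eq:log2},
\begin{equation}\label{eq:balance}
\sum_{j\ne i}m_j\mu_j=\sum_{j\ne i}m_j\nu_j.
\end{equation}
We have $\E[P_iX_j'/X_i]=m_j\,\E[\mu_j/\xi]\,\E[\nu_j\xi]$. This is finite, since $X_j'\le\oE$ and $\E[P_i\oE/X_i]=1+\sum_{j\ne i}m_j$. Thus $1/\xi$ is integrable against the left side of \eqref{eq:balance} and $\xi$ against the right side. Hence $\log\xi$ is integrable against every $\mu_j$ and $\nu_j$. Jensen's inequality, $\e^y\ge1+y$ and \eqref{eq:balance} now give
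\[
\sum_{j\ne i}\E\left[P_i\frac{X_j'}{X_i}\right]\ge\sum_{j\ne i}m_j\big(1+\E[(\nu_j-\mu_j)\log\xi]\big)=\sum_{j\ne i}m_j.
\]
As $X_i'=\oE-\sum_{j\ne i}X_j'$, it follows that $\E[P_iX_i'/X_i]\le1$. Since $\log y\le y-1$, the position $X_i'$ does not improve on $X_i$.

\subsubsection{Existence of a solution}
Let $\uE:=\min_jE_j$. Take a probability vector $\lambda$ on $I$ with all entries at least $\eta$, where $\eta\in(0,1/|I|)$ is fixed below. For each $i$, take a probability vector $(b_{ij})_{j\ne i}$, possibly with zero entries, and set $F_i:=\sum_{j\ne i}b_{ij}E_j\in[\uE,\oE]$. There is a unique positive random variable $q$, not yet normalised, for which the positions
\[
X_i:=\oE\,\frac{\lambda_iP_i}{\lambda_iP_i+qF_i}
\]
add up to $\oE$. In each state, $q$ and $X_i$ are continuous in $(\lambda,b)$. They satisfy
\begin{equation}\label{eq:odds}
\lambda_iP_i(\oE-X_i)=qF_iX_i.
\end{equation}
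Consequently,
\[
qX_i\le\lambda_iP_i\oE/\uE,\qquad q\le\sum_lP_l/\uE,\qquad P_iX_j/X_i\le q\oE/\eta\quad(j\neq i).
\]
By assumption and dominated convergence, $q$ is integrable, and all expectations below are finite, positive and continuous in $(\lambda,b)$.

For $l\ne i$ we have $X_iX_l\le(\oE-X_i)(\oE-X_l)$, so \eqref{eq:odds} gives $q\oE\ge\sqrt{\lambda_i\lambda_lP_iP_l}$. Hence there is $c>0$, independent of $\eta$, $\lambda$ and $b$, such that
\[
\rho_i:=\frac{\E[qE_i]}{\E[qX_i]}\ge c\sqrt{\lambda_l/\lambda_i},\qquad l\ne i.
\]
Define new probability vectors $\lambda'$ and, for each $i$, $(b'_{ij})_{j\neq i}$ by normalising
\[
\big(\lambda_i\min(\rho_i,1)\big)_{i\in I}\qquad\text{and}\qquad \left(\frac{\E[P_iX_j/X_i]}{\E[qE_j]}\right)_{j\neq i}.
\]
The entries of the first vector add up to at most one, and $\lambda_i\max_{l\ne i}\lambda_l\ge\eta/|I|$. Therefore $\lambda_i'\ge\min(\eta,c\sqrt{\eta/|I|})$, which equals $\eta$ if $\eta$ is small. By Brouwer's theorem, $(\lambda,b)\mapsto(\lambda',b')$ has a fixed point.

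At a fixed point, the numbers $\min(\rho_i,1)$ are all equal. Since $\sum_i\E[qE_i]=\sum_i\E[qX_i]$, this forces $\rho_i=1$ for all $i$. Also, $b_{ij}\E[qE_j]=\kappa_i\E[P_iX_j/X_i]$ for some $\kappa_i>0$. Summing over $j\ne i$ and using \eqref{eq:odds} shows that $\kappa_i=\lambda_i$. Thus \eqref{eq:log1} and \eqref{eq:log2} hold with $a_{ij}:=b_{ij}/\lambda_i$. It remains to divide $q$ by $\E[q]$ and multiply every $a_{ij}$ by the same number. \qed

\subsection{Proof of Proposition \ref{prop:cap}}
Define the random functions $g_i(c):=c\,u_i'(E_i+c)$, so that $g_i'(C_i)=u_i'(X_i)Y_i$. By \eqref{eq:outcome}, every outcome of a deviation of agent $0$ satisfies
\begin{equation}\label{eq:implement}
\E[R_1g_1(C_1')]=0.
\end{equation}

Call a bounded random variable \emph{local} if it vanishes outside an event on which $C_1$ is bounded and $X_0$, $X_1$ stay in compact subsets of their domains. For local $H_1,H_2$ and small $h_1,h_2$, put $C_1'=-C_0':=C_1+h_1H_1+h_2H_2$. If \eqref{eq:implement} holds, these securities are an outcome of a deviation of agent $0$. Indeed, take $q'\propto R_1u_1'(X_1')$ and $R_0'\propto q'/u_0'(X_0')$, which are bounded multiples of $q$ and $R_0$.

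The event $\{C_1\le0\}$ has positive probability, and $g_1'(C_1)>0$ on it. We may therefore fix $H_2$ with $\E[R_1g_1'(C_1)H_2]\ne0$. Apply the Lagrange multiplier rule in $(h_1,h_2)$. The multiplier $a$ is determined by $H_2$, and since $H_1$ is arbitrary,
\begin{equation}\label{eq:lagrange}
P_0u_0'(X_0)=aR_1g_1'(C_1).
\end{equation}
On $\{C_1\le0\}$ this shows that $a>0$. Hence $Y_1>0$ almost surely, and $P_0u_0'(X_0)\propto qY_1$. In the same way, $Y_0>0$ and $P_1u_1'(X_1)\propto qY_0$. The quotient and the product of these two relations give \eqref{eq:two}. \qed

\subsection{Proof of Theorem \ref{thm:two}}
We first work in a fixed state. With $u_i''$, $T_i$ and $T_i'$ evaluated at $E_i+c$,
\[
g_i''(c)=u_i''\,\big(2-(1+T_i')\,c/T_i\big).
\]
Since $T_i'\le1$, the set $K_i:=\{c:E_i+c\in\D_i,\ c<T_i(E_i+c)\}$ is an open interval, and it contains every admissible $c\le0$. On $K_i$ we have $g_i''<0$, and $g_i'$ decreases from $\infty$ to $0$. To the right of $K_i$ we have $g_i'\le0$. It follows that
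\begin{equation}\label{eq:tangent}
g_i(c')\le g_i(c)+g_i'(c)(c'-c)\qquad\text{whenever }c\in K_i,\ E_i+c'\in\D_i.
\end{equation}
On $K_0\cap(-K_1)$, the ratio $g_1'(-c)/g_0'(c)$ increases strictly from $0$ to $\infty$. So for each $\kappa>0$, condition \eqref{eq:cap} and the first equation in \eqref{eq:two} have a unique solution $C_0^\kappa=-C_1^\kappa$. It is measurable, and in each state it is continuous and strictly increasing in $\kappa$, negative for small $\kappa$ and positive for large $\kappa$.

Let $q^\kappa$ be the square root in \eqref{eq:two}. Regard $Y_i=1-c/T_i(E_i+c)$ as a function of $c\in K_i$. Then
\[
c\,\frac{d}{dc}\log\frac{u_i'(E_i+c)}{Y_i}=\frac{(1-Y_i)^2(1-T_i')}{Y_i}\ge0.
\]
Thus $q^\kappa$ does not decrease as $C_0^\kappa$ moves away from zero, and $q^\kappa C_0^\kappa$ is strictly increasing in $\kappa$.

By \eqref{eq:two}, $q^\kappa=\kappa^{1/2}P_0u_0'(X_0)/Y_1=\kappa^{-1/2}P_1u_1'(X_1)/Y_0$. On $\{C_i^\kappa\ge0\}$, with $j$ the other agent, we have $Y_j\ge1$ and $u_j'(X_j)\ge u_j'(E_j)$. On the same event, $T_i'\le1$ gives
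\[
u_i'(X_i)\le u_i'(E_i)\,\frac{T_i(E_i)}{T_i(E_i)+C_i^\kappa}.
\]
By \eqref{eq:integr}, the random variable $q^\kappa\big(1+|C_0^\kappa|+1/u_0'(X_0)+1/u_1'(X_1)\big)$ therefore has an integrable bound, locally uniformly in $\kappa$. Hence $\kappa\mapsto\E[q^\kappa C_0^\kappa]$ is finite, continuous and strictly increasing. By monotone convergence it takes both signs, so it has exactly one zero. In view of Proposition \ref{prop:cap}, there is at most one Nash equilibrium.

At that zero, the same bound shows that $q\propto q^\kappa$ and $R_i\propto q/u_i'(X_i)$ define elements of $\PP$. We obtain an outcome satisfying \eqref{eq:lagrange} with $a>0$. For any outcome of a deviation of agent $0$, concavity of $u_0$, \eqref{eq:lagrange} and \eqref{eq:tangent} give
\[
P_0\big(u_0(X_0')-u_0(X_0)\big)\le aR_1g_1'(C_1)(C_1-C_1')\le aR_1\big(g_1(C_1)-g_1(C_1')\big).
\]
The right side is integrable with mean zero by \eqref{eq:implement}. So agent $0$ cannot improve, and by symmetry neither can agent $1$. \qed

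\subsection{Demand on a finite state space}
From now on $\Omega$ is finite. The demand of a type $(u,E,P)$ is $x=(u')^{-1}(yq/P)$, where $y>0$ is determined by $q\cdot x=q\cdot E$. It is a $C^2$ function of $(q,E,P)$. If $P$ is replaced by a multiple of $P\e^{h\rho}$, where $\rho\in\Real^\Omega$, then at $h=0$,
\begin{equation}\label{eq:tilt}
\partial_hx=T(x)\left(\rho-\frac{q\cdot(T(x)\rho)}{q\cdot T(x)}\right),\qquad p\cdot\partial_hx=\rho\cdot v_\theta(q).
\end{equation}

\begin{lem}\label{lem:demand}
Statements \textup{(i)} and \textup{(ii)} hold for each $u$, uniformly for $(E,P,p)$ in compact subsets of $\D^\Omega\times\PP\times(0,\infty)^\Omega$.
\begin{enumerate}
\item[(i)] For each $b\in\Real$, the set of $x\in\D^\Omega$ with $P\cdot u(x)\ge P\cdot u(E)$ and $p\cdot x\le b$ is bounded.
\item[(ii)] $\pi_\theta(q)\to-\infty$ as $q$ approaches the boundary of $\PP$. In particular, $\pi_\theta$ is bounded above.
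\item[(iii)] In any economy, every profile of reports has an outcome.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is clear on the half-line. On the line, the Inada conditions give $P\cdot u(x)-p\cdot x\to-\infty$ as $|x|\to\infty$, with the stated uniformity.

For (ii), take a sequence along which $\pi_\theta(q)$ is bounded below. By (i) the demands are bounded, and we may assume that they converge. Suppose that $\D=(0,\infty)$ and that the limit has a zero coordinate. Then $q\propto Pu'(x)$ concentrates on such coordinates, so $q\cdot x\to0$, contradicting $q\cdot x=q\cdot E$. Hence the demands stay in a compact subset of $\D^\Omega$, and the prices in a compact subset of $\PP$.

For (iii), let $Z$ be the aggregate reported excess demand and fix $p\in\PP$. By (ii), for small $\eta>0$ the set $K:=\{q\in\PP:q\ge\eta\}$ contains $p$, and $p\cdot Z>0$ on its relative boundary. Apply Brouwer's theorem to the projection of $q+Z(q)$ onto $K$. This gives $q\in K$ with $(q'-q)\cdot Z(q)\le0$ for all $q'\in K$. Since $q\cdot Z(q)=0$, taking $q'=p$ shows that $q$ is in the relative interior of $K$. So $Z(q)$ is a constant vector, and hence zero.
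\end{proof}

\subsection{Proof of Theorem \ref{thm:shares}}
Divide positions by $\oE$, multiply prices by $\oE$, multiply the beliefs and reports of agent $i$ by $\oE^{1-\gamma_i}$, and normalise. This reduces the game to the case $\oE=1$. With $\beta_j:=1/\gamma_j\in(0,1]$, the reported demand of agent $j$ at $q\in\PP$ is
\begin{equation}\label{eq:ces}
x_j(q)=w_j\,\frac{(R_j/q)^{\beta_j}}{R_j^{\beta_j}\cdot q^{1-\beta_j}}\ge w_j(R_j/q)^{\beta_j},
\end{equation}
where we used H\"older's inequality. On the positive orthant, the middle expression is the gradient of the strictly concave function $w_j(1-\beta_j)^{-1}\log(R_j^{\beta_j}\cdot q^{1-\beta_j})$, or of $w_jR_j\cdot\log q$ if $\beta_j=1$. Hence $\sum_jx_j(q)=1$ has at most one solution, a special case of \cite{Eis61}. With Lemma \ref{lem:demand}, every profile of reports has exactly one outcome.

Fix $i$ and the other reports. Agent $i$ can bring about exactly those $q\in\PP$ for which $X_i(q):=1-\sum_{j\ne i}x_j(q)$ is strictly positive, by reporting $R_i\propto qX_i(q)^{\gamma_i}$. For each state $\omega$, the function $\log x_j(q)(\omega)$ is convex in $q$, strictly so along segments on which $q(\omega)$ varies. Therefore $P_i\cdot u_i(X_i(q))$ is strictly concave on a convex set.

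Truthful reporting yields at least $u_i(w_i)$. Wherever this level is attained, $X_i(q)\ge1/B$, because $X_i\le1$ and $u_i(0+)=-\infty$. Here and below, $B$ does not depend on the reports. Also $q\ge w_j^{\gamma_j}R_j$ for $j\neq i$, by \eqref{eq:ces} and $x_j\le1$. So there is a unique optimal $q$, which stays in a compact set when the other reports do. Since feasibility is an open condition, the optimum and the best response are continuous in the other reports.

At the optimum, put $m:=P_iX_i^{-\gamma_i}$, whose entries lie in $[1/B,B]$. Then $q$ is a critical point on $\PP$ of $f:=\sum_{j\ne i}m\cdot x_j$. Extended by the formula in \eqref{eq:ces}, $f$ is homogeneous of degree $-1$. By Euler's identity, all its partial derivatives at $q$ equal $-f(q)$, and $f(q)\le B$. Differentiating \eqref{eq:ces} gives, for each $j\ne i$,
\[
f(q)\,q\ge\beta_j\,m\,x_j(q)\ge(R_j/q)^{\beta_j}/B.
\]
Hence $q\ge R_j^{\beta_j/(1+\beta_j)}/B\ge\sqrt{R_j}/B$, and so the best response satisfies $R_i\ge\sqrt{R_j}/B$. For small $\eta>0$, the best response map thus sends the set of profiles with all entries at least $\eta$ into itself. Brouwer's theorem gives a fixed point, whose unique outcome is a Nash equilibrium. \qed

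\subsection{Proof of Proposition \ref{prop:expansion}}
Let $R_i^k$ and $C_i^k$ be the equilibrium reports and securities. We often omit the index $k$ from $\eps$ and from the data. All bounds are uniform in large $k$. The dealer's marginal utility is proportional to $u_0'(E_0+\eps C_0)$.

\subsubsection{Securities are bounded}
A truthful report has an outcome, and each of its outcomes is at least as good as no trade for the agent concerned. So in a weak equilibrium no agent is worse off than without trade. For the dealer, concavity gives $p_k\cdot C_0^k\ge0$, where $p_k\to p$ is computed from $d_k$. Thus $\sum_jp_k\cdot C_j^k\le0$. By Lemma \ref{lem:demand}(i), each term of this sum is bounded below. Each is then also bounded above, and the same lemma shows that all $C_i^k$ are bounded.

\subsubsection{Bounded orders barely move prices}\label{sss:local}
For each $k$, let $\bar q\in\PP$, and let $\bar C_i$ be securities with $\bar q\cdot\bar C_i=0$ that lead to positions in the domains. Suppose that the $\bar C_i$ are bounded in $k$. They need not clear the market, and $\bar q$ may approach the boundary. Let $(q',(C_i'))$ be any outcome of the reports
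\[
\bar R_0\propto\bar q/u_0'(E_0+\eps\bar C_0),\qquad \bar R_j\propto\bar q/u_j'(E_j+\bar C_j).
\]
There are a vector $\xi\propto q'/\bar q$ and numbers $y_j>0$ with
\begin{equation}\label{eq:xi}
u_0'(E_0+\eps C_0')=\xi\,u_0'(E_0+\eps\bar C_0),\qquad u_j'(E_j+C_j')=y_j\,\xi\,u_j'(E_j+\bar C_j).
\end{equation}
We claim that $\xi\to1$ in every state, so that $q'/\bar q\to1$.

Under the reported beliefs, $C_i'$ is at least as good as no trade. For a client with $\D_j=\Real$, the Inada conditions give
\[
\frac{u_j(E_j+c)-u_j(E_j)}{u_j'(E_j+\bar C_j)}\le c-\frac{|c|}2+B,\qquad c\in\Real.
\]
Hence $\bar q\cdot C_j'\ge\bar q\cdot|C_j'|/2-B$. This also holds when $\D_j=(0,\infty)$, since then $C_j'>-E_j$. For the dealer, concavity gives $(\bar R_0u_0'(E_0))\cdot C_0'\ge0$, and so $\bar q\cdot C_0'\ge-B\eps\,\bar q\cdot|C_0'|$. Adding these inequalities and using market clearing, we find that $\bar q\cdot|C_i'|$ is bounded for every agent.

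For each client $j$, choose a state in which $\bar q\ge1/B$ and $E_j+\bar C_j$ lies in a fixed compact subset of $\D_j$. On the line, take the state where $\bar q$ is largest. On the half-line, take the state where $\bar q(E_j+\bar C_j)$ is largest, and use $\bar q\cdot\bar C_j=0$. In the chosen state all $C_i'$ are bounded, so $\xi\to1$ there. By \eqref{eq:xi}, $y_j\ge1/B$, and also $y_j\le B$ if $\D_j=\Real$.

Now take any state. If $\xi\ge1$ there, \eqref{eq:xi} bounds every $C_j'$ above, so that $-B\le C_0'\le\bar C_0$. If $\xi\le1$, every $C_j'$ is bounded below, by \eqref{eq:xi} on the line and trivially on the half-line, so that $\bar C_0\le C_0'\le B$. Thus $C_0'$ is bounded, and the claim follows from \eqref{eq:xi}.

\subsubsection{Clients are truthful in the limit}
Pass to a subsequence along which $q_k\to q$ in the closed simplex and $C_j^k\to C_j$. Fix a client $j$ and a vector $C$ with $E_j+C\in\D_j^\Omega$ and $q\cdot C=0$. Apply \S\ref{sss:local} with $\bar q=q_k$, $\bar C_j=C-q_k\cdot C$, and $\bar C_i=C_i^k$ for $i\ne j$. The resulting reports are a deviation of agent $j$, so we may choose an outcome that does not improve this agent's position.

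Since $\xi\to1$ and $E_j+\bar C_j$ converges in $\D_j^\Omega$, the budget condition $(\bar q\xi)\cdot C_j'=0$ and \eqref{eq:xi} force $y_j\to1$. Hence $C_j'\to C$, and in the limit
\[
P_j\cdot u_j(E_j+C_j)\ge P_j\cdot u_j(E_j+C),
\]
where $u_j(0):=u_j(0+)$ on the half-line. Taking $C=0$ shows that the left side is finite. If $q(\omega)=0$ for some $\omega$, the choice $C=(1-\eta)(C_j+\mathbf 1_{\{\omega\}})$ with small $\eta>0$ violates the inequality. So $q\in\PP$, which proves relative compactness. Taking $C=z_j(q)$ and using strict concavity gives $C_j=z_j(q)$.

From now on assume that $q_k\to q$. We have shown that $C_j^k\to z_j(q)$, and hence that $R_j^k\to P_j$.

\subsubsection{The first-order misreport}\label{sss:shade}
Let client $j$ deviate within a fixed compact neighbourhood of $P_j$ in $\PP$. Let $Z$ be the clients' aggregate reported excess demand. The prices of outcomes are the solutions $q'\in\PP$ of
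\begin{equation}\label{eq:price}
q'\propto R_0^k\,u_0'\big(E_0-\eps Z(q')\big).
\end{equation}
By \S\ref{sss:local} with $\bar q=q_k$, for large $k$ they all lie in a fixed small closed ball around $q$. For large $k$, the normalised right side of \eqref{eq:price} maps this ball into its interior and has Lipschitz constant $O(\eps)$. So the outcome is unique, and it is differentiable in the report. In particular, $R_j^k$ satisfies the client's first-order condition.

Tilt $R_j^k$ in a direction $\rho$, and denote derivatives at the equilibrium by dots. By \eqref{eq:price}, $\dot q/q_k$ differs from $\eps\dot Z/T_0(E_0+\eps C_0^k)$ by a constant. Here $\dot Z$ is the sum of $\dot C_j$ and a uniformly bounded linear function of $\dot q$. Solving for $\dot q$ gives $\dot q=\eps M_k\dot C_j$, where the matrices $M_k$ converge to the map $c\mapsto q\,(c/t-q\cdot(c/t))$. Differentiating the client's budget condition gives $n_k\cdot\dot C_j=0$, where
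\[
n_k:=q_k+\eps M_k^\top C_j^k=q_k\big(1+\eps\,z_j(q)/t+o(\eps)\big).
\]
The last equality uses $q\cdot z_j(q)=0$.

The linear map $\rho\mapsto\dot C_j$ converges to the one in \eqref{eq:tilt}, which has rank $|\Omega|-1$. For large $k$, its range is therefore the whole hyperplane orthogonal to $n_k$. The first-order condition becomes $P_j^ku_j'(X_j^k)\propto n_k$. Comparing with $R_j^ku_j'(X_j^k)\propto q_k$, we obtain
\begin{equation}\label{eq:shade}
R_j^k\propto P_j^k\exp\big(-\eps_kz_j(q)/t+o(\eps_k)\big).
\end{equation}

\subsubsection{The dealer's deviations}
Let $Z$ be the clients' aggregate excess demand under their equilibrium reports. For large $k$, the dealer can report $R_0\propto q_k'/u_0'(E_0-\eps Z(q_k'))$. This has an outcome with price $q_k'$. By \S\ref{sss:local} with $\bar q=q_k'$ and the contraction argument of \S\ref{sss:shade}, it has no other. The dealer's gain is given by the formula for $\Phi$, with the clients' beliefs replaced by their reports. Since $\Phi$ is $C^1$, \eqref{eq:shade} and \eqref{eq:tilt} show that this gain is
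\[
\Phi(\eps_k,d_k,q_k')+\eps_k\sum_{j\in J}\frac{z_j(q)}t\cdot v_j(q')+o(\eps_k).
\]
The equilibrium gain is given by the same expression with $q_k,q$ in place of $q_k',q'$, and it is at least as large. This proves \eqref{eq:expansion}. Letting $k\to\infty$ gives $\Pi(q)\ge\Pi(q')$. \qed

\subsection{Proof of Proposition \ref{prop:criterion}}
Multiplying the size of a client by $\delta$ multiplies its $\pi$ by $\delta$ and its $\Gamma$ by $\delta^2$. Add a client of type $\sigma$ and size $\delta$. By Lemma \ref{lem:demand}(ii) and compactness, (H1) still holds if $\delta$ is small. Next, replace each original client by $N$ copies of size $1/N$. This leaves the profit unchanged and divides their total contribution to $\sum_j\Gamma_j$ by $N$. By (H2), for large $N$,
\begin{equation}\label{eq:negative}
\sum_{j\in J}\Gamma_j<0\quad\text{on }V_1\times V_2,\text{ for all }w\in[w_1,w_2].
\end{equation}
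Fix these clients. Together with the dealer type, they define a continuous path of data $d(w)$.

Suppose that (c) holds, and let $\eps_k:=1/k$. For each $k$ we can choose a finite chain of data, each admitting a weak equilibrium when the dealer has size $1/\eps_k$, with the following properties. Every member is within $\eps_k^2$ of the path, consecutive members are within $\eps_k^2$ of each other, and the first and last members are within $\eps_k^2$ of $d(w_1)$ and $d(w_2)$. Choose one weak equilibrium for each member.

By Proposition \ref{prop:expansion}, (H1) and a subsequence argument, for large $k$ all the chosen prices lie in $V_1\cup V_2$, the first in $V_1$ and the last in $V_2$. So there are consecutive members $d_k$ and $d_k'$ with prices $q_k\in V_1$ and $q_k'\in V_2$. Along a subsequence, $d_k$ and $d_k'$ converge to the same $d(w)$, while $q_k\to q\in V_1$ and $q_k'\to q'\in V_2$.

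Apply \eqref{eq:expansion} to each of the two sequences of equilibria, using the other sequence of prices for comparison, and add. Since $\Phi$ is $C^1$ and $|d_k-d_k'|\le\eps_k^2$, the left sides add up to $O(\eps_k^2)$. Therefore
\[
O(\eps_k^2)\ge-\eps_k\sum_{j\in J}\Gamma_j(q,q')+o(\eps_k),
\]
which contradicts \eqref{eq:negative}. \qed

\subsection{Proof of Proposition \ref{prop:construction}}
Each construction reduces the dealer's problem, in a limit, to the one-dimensional problem of the next lemma.

\begin{lem}\label{lem:peaks}
Let $\psi\in C^2(\Real)$ be non-concave, with $\psi(s)\le B(1+|s|)$. Let $K(s)=s^2$, or let $K(s)=\cosh(s/m)$ with $m$ sufficiently large. Then there are $c>0$ and $w^*\in\Real$ such that
\[
f_w(s):=\psi(s)-cK(s-w)
\]
has exactly two maximisers $s_1<s_2$ when $w=w^*$. The maximisers of $f_w$ tend to $s_1$ as $w\uparrow w^*$, and to $s_2$ as $w\downarrow w^*$.
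\end{lem}

\begin{proof}
Choose $s_0$ with $\psi''(s_0)>0$. If $s_0$ is a critical point of $f_w$, then $cK''(s_0-w)$ equals $2c$ in the first case, and is at most $c/m^2+|\psi'(s_0)|/m$ in the second. So for large $m$ and all small $c$, the point $s_0$ maximises no $f_w$.

Fix such a $c$. Maximisers exist, are locally bounded in $w$, and have a closed graph. As $K$ is strictly convex, $w<w'$ implies that no maximiser of $f_w$ exceeds a maximiser of $f_{w'}$. The condition $\psi'(s)=cK'(s-w)$ then shows that maximisers tend to $\pm\infty$ as $w\to\pm\infty$. By connectedness, some $f_{w^*}$ has maximisers on both sides of $s_0$.

It remains to exclude a third maximiser. Up to a term independent of $s$, we can write $cK(s-w)=\lambda\cdot g(s)$, where $g(s)=(s^2,s)$ or $g(s)=(\e^{s/m},\e^{-s/m})$, and $(c,w)\mapsto\lambda\in\Real^2$ is injective. If $s$ and $s'$ are maximisers for $\lambda$ and $\lambda'$, then $(\lambda-\lambda')\cdot(g(s)-g(s'))\le0$. So for distinct $\lambda$, the convex hulls of the images under $g$ of the sets of maximisers have disjoint interiors. No three points of the curve $g$ are collinear. Hence only countably many pairs $(c,w)$ give three or more maximisers, and we choose $c$ to avoid them. The last assertion follows from monotonicity and the closed graph.
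\end{proof}

\subsubsection{Utility on the real line}
Let $u\in\UU$ have domain $\Real$ and non-constant $T$. All types below have utility function $u$. Take $\Omega=\{1,2\}$, and identify probability vectors, including $p$, with their first coordinates. Let $x(q,W)$ be the demand under beliefs $P$ when the endowment is worth $W$. Let $\Delta(q,W)$ be its first coordinate minus its second, which has the sign of $P-q$. Then
\begin{equation}\label{eq:twostate}
-p\cdot x(q,W)=-W+(q-p)\,\Delta(q,W).
\end{equation}

The first client, which will pin down the price, has a type with zero endowment and $P=1/2$. Its profit function is $\pi(q)=(q-p)\Delta(q,0)$. If $p=1/2$, then $\pi''(1/2)=-8T(0)<0$. Fix $p>1/2$ so close to $1/2$ that $\pi''<0$ on $[1/2,p]$. Since $\pi$ is positive exactly on $(1/2,p)$, it has a unique maximiser $q^*\in(1/2,p)$, and $\pi(q)\le\pi(q^*)-(q-q^*)^2/B$ on $(0,1)$.

For the second client, choose $\chi_1<\chi_2$ with $T(\chi_1)\ne T(\chi_2)$. Choose $P$ such that $(\chi_1,\chi_2)=x(q^*,W)$ for some $W$. Then $P<q^*<p$, so $(q^*-p)\Delta(q^*,\cdot)$ is positive on $\Real$. It is not constant, because $\partial_Wx=T(x)/(q\cdot T(x))$. A positive concave function on $\Real$ is constant, so by \eqref{eq:twostate} the function
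\[
\psi(W):=-p\cdot x(q^*,W)
\]
is not concave.

For this client, $-p\cdot x(q,W)\le B(1+|W|)$ for all $q$ and $W$. Indeed, the last term of \eqref{eq:twostate} is negative unless $q\in[P,p]$. For $q\in[P,p]$, the ratio of the marginal utilities in the two states is bounded above and below. If the coordinates of $x$ have opposite signs, this bounds both of them. If they have the same sign, the budget condition gives $|x|\le B|W|$.

Apply Lemma \ref{lem:peaks} with $K(s)=s^2$, and put $r_a:=s_a-w^*$ for $a=1,2$. Let $L$ be large, let $b:=(1-q^*,-q^*)$, and use the price coordinate $r:=L(q-q^*)$, which is the value of the payoff $Lb$. Give the first client size $2cL^2/|\pi''(q^*)|$, and the second client the endowment $w+Lb$. After subtracting a term independent of $r$, the profit converges to $\psi(w+r)-cr^2$ as $L\to\infty$, locally uniformly in $(w,r)$. For bounded $w$, it is at most $B(1+|r|)-r^2/B$, uniformly in $L$. Its maximisers therefore stay bounded in $r$, and accumulate only at maximisers of the limit.

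Let $\chi$ be the affine function with $\chi(r_a)=\chi_a$. Let $\sigma$ have beliefs $q^*$ and endowment $\chi(Lb)$, which is worth $\chi(r)$. As $L\to\infty$, its demand tends to the constant vector $\chi(r)$. Hence, locally uniformly in $(r,r')$,
\[
\Gamma_\sigma\to\big(\chi(r)-\chi(r')\big)\big(T(\chi(r))-T(\chi(r'))\big)(p-q^*)\left(\frac1{t(1)}-\frac1{t(2)}\right).
\]
Since $T$ is not constant, we can choose $t$ so that this limit is negative at $(r_1,r_2)$. In the coordinate $r$, let $V_1,V_2$ be disjoint closed intervals around $r_1,r_2$ on whose product it remains negative. Choose $w_1<w^*<w_2$ close to $w^*$, and then $L$ large. Both (H1) and (H2) hold.

\subsubsection{Utility on the half-line}\label{sss:half}
Let $u\in\UU$ have domain $(0,\infty)$ and not be logarithmic. All types below have utility function $u$. We temporarily allow \emph{degenerate} types, whose beliefs and endowments may have some zero entries. Their demand is given by the same formula as before, with $(u')^{-1}(\infty):=0$. Demand is then continuous in the price, the beliefs and the non-zero endowment, also at degenerate types.

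Let $\Omega$ be the integers modulo $2m$, where $m\ge3$ is chosen below, and write $s:=\log(q(m)/q(0))$. The first client owns one unit in state $0$, and gives probability $1/2$ to each of the states $0$ and $m$. Its demand depends only on $s$, through
\[
x(0)+\e^sx(m)=1,\qquad u'(x(m))=\e^su'(x(0)).
\]
If $x(0)$ were constant in $s$, then $yu'(y)$ would be constant on $(0,\infty)$, and $u$ would be logarithmic. So $-x(0)$ is a bounded, non-constant function of $s$, and is not concave. With $p(0)=1$ and $p(m)>0$ small, the function
\[
\psi(s):=-p(0)x(0)-p(m)x(m)\le0
\]
is not concave either, and it does not depend on $m$. Apply Lemma \ref{lem:peaks} with $K(s)=\cosh(s/m)$. Choose the other entries of $p$ positive, with $p(1)\ne p(-1)$.

For $l=1,\dots,2m$, add a client, called \emph{link} $l$, who is certain of state $l-1$ and whose endowment is an amount $e_l$ in state $l$. Up to a constant, its profit function is $-e_l\,p(l-1)\,q(l)/q(l-1)$. Choose $e_l$ so that
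\[
e_l\,p(l-1)=\frac c{2m}\e^{-w/m}\ \text{ for }l\le m,\qquad e_l\,p(l-1)=\frac c{2m}\e^{w/m}\ \text{ for }l>m.
\]
Apply the inequality of arithmetic and geometric means to each half of the cycle. Up to a constant, the profit from all links is at most $-c\cosh((s-w)/m)$, with equality exactly when
\begin{equation}\label{eq:curve}
q(l)=q(-l)=q(0)\,\e^{sl/m},\qquad 0\le l\le m.
\end{equation}
So the maximisers of $\Pi_w$ are the prices \eqref{eq:curve} for which $s$ maximises $f_w$. Let $q^1,q^2$ correspond to $s_1,s_2$.

To construct $\sigma$, scale these vectors so that $q^a(\pm1)=1$. The ratio $q^2/q^1$ then takes values on both sides of $1$. Since $T$ is not constant, there are $\chi_1,\chi_2>0$ with $T(\chi_1)\ne T(\chi_2)$, and with $\chi_2/\chi_1$ strictly between the extreme values of $q^2/q^1$. Let the beliefs of $\sigma$ give weight $1$ to the states $\pm1$ and weight $1/\lambda$ to the others, up to normalisation. Define
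\[
x^a(\pm1):=\chi_a,\qquad x^a(l):=(u')^{-1}\big(\lambda\,u'(\chi_a)\,q^a(l)\big)\quad\text{for }l\ne\pm1.
\]
The sum $S(\lambda)$ of $x^a(l)$ over $a=1,2$ and $l\ne\pm1$ decreases to zero, and $-\lambda S'(\lambda)$ is the corresponding sum of $T(x^a(l))$. As $S'$ is integrable at infinity, the latter sum tends to zero along some sequence $\lambda\to\infty$.

We have $(q^2\cdot x^2)/(q^1\cdot x^1)\to\chi_2/\chi_1$. So for large $\lambda$ there is a strictly positive $E$ with $q^a\cdot E=q^a\cdot x^a$ for both $a$. With this endowment, $x_\sigma(q^a)=x^a$. Along the chosen sequence, $\Gamma_\sigma(q^1,q^2)$ converges to
\begin{equation}\label{eq:gammalimit}
(\chi_1-\chi_2)\big(T(\chi_1)-T(\chi_2)\big)\,\frac{p(1)-p(-1)}2\left(\frac1{t(1)}-\frac1{t(-1)}\right).
\end{equation}
Choose $t$ to make this negative, and fix a large $\lambda$ in the sequence. By continuity, (H2) holds for small disjoint compact neighbourhoods $V_1,V_2\subset\PP$ of the normalised $q^1,q^2$. By Lemma \ref{lem:peaks}, (H1) holds for $w_1<w^*<w_2$ close to $w^*$.

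It remains to remove the degeneracy. Add $\eta>0$ to all entries of the endowments and beliefs of the degenerate clients, and normalise the beliefs. As $\eta\to0$, the profit converges locally uniformly in $(w,q)$. So (H1) holds for small $\eta$, provided that the maximisers stay away from the boundary of $\PP$.

Suppose instead that a sequence of maximisers tends to a boundary point. The maximal profits are bounded below, so the non-negative demands of all these clients are bounded along the sequence. Since the states form a cycle, there is $l$ such that $q(l)$ has a positive limit while $q(l-1)\to0$. The wealth of link $l$ stays away from zero. So in some state both the price and this link's demand stay away from zero, and $Pu'(x)/q$ is bounded there. But this ratio is the same in all states, and it diverges in state $l-1$. This is a contradiction.

\subsubsection{Exponential and logarithmic agents together}
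We follow \S\ref{sss:half}, with a logarithmic dealer and logarithmic links. The first client is now exponential, with $T=1$ and zero endowment. Such a client trades in every state, so we make the states other than $0$ and $m$ unimportant to it.

For $\zeta\in(0,1)$, let the vector $\Lambda$ equal $1$ in the states $0$ and $m$, and $\zeta$ elsewhere. Use price coordinates $\hat q\in\PP$ with $q\propto\Lambda\hat q$. Put $p=\Lambda\hat p$, where $\hat p$ is a fixed positive vector with $\hat p(0)=\hat p(m)=1/2$ and $\hat p(1)\ne\hat p(-1)$. Give the first client beliefs $P\propto\Lambda\hat P$, where $\hat P(m)=\e^{s^*}$ and the other entries of $\hat P$ equal $1$. Write $|p|$ for the sum of the entries of $p$, and $\bar p:=p/|p|$. The profit from this client is
\[
|p|\,(\bar p-q)\cdot\log(q/P)\le|p|\,\bar p\cdot\log(\bar p/P),
\]
where we used twice that relative entropy is non-negative. The right side is bounded uniformly in $\zeta$. As $\zeta\to0$, the left side converges locally uniformly in $\hat q$ to
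\[
\psi(s):=\big(\tfrac12-\ell(s)\big)(s-s^*),\qquad \ell(s):=\frac{\e^s}{1+\e^s}.
\]
Since $\ell''(1)<0$, we can fix $s^*$ so negative that $\psi''(1)>0$. Apply Lemma \ref{lem:peaks} with $K(s)=\cosh(s/m)$ and $m\ge3$. Choose the endowments of the links so that, up to a constant, their profit is the same function of $\hat q$ as it was of $q$ in \S\ref{sss:half}. This function tends to $-\infty$ at the boundary. Hence, as $\zeta\to0$, the maximisers of $\Pi_w$ accumulate only at points $\hat q$ of the form \eqref{eq:curve} for which $s$ maximises $f_w$.

Let $\sigma$ be the degenerate logarithmic type that owns one unit in state $2$ and gives probability $1/2$ to each of the states $\pm1$. With $T(0):=0$, the function $\Gamma_\sigma/\zeta$ does not depend on $\zeta$ in the coordinates $\hat q$. At the two limiting maximisers for $w=w^*$, it equals \eqref{eq:gammalimit} with $\hat p$ in place of $p$ and with $\chi_a=\e^{s_a/m}/2$. Choose $t$ to make this negative. Then choose $V_1,V_2$ in the coordinates $\hat q$, then $w_1,w_2$, and then a small $\zeta$, so that (H1) and (H2) hold.

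Finally, perturb the links and $\sigma$ by $\eta$ as in \S\ref{sss:half}. The argument given there preserves (H1), because the profit from the exponential client is bounded above. Condition (H2) is preserved because $T(x)=x$ is continuous at zero, so that $\Gamma_\sigma$ converges uniformly on $V_1\times V_2$. This completes the proof of Proposition \ref{prop:construction}, and with it that of Theorem \ref{thm:main}. \qed

\end{document}
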